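# On the Relation between Conditional Decomposability of a Language and of Its Prefix Closure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordination control requires both a specification $K$ and its prefix closure $\overline K$ to be conditionally decomposable. For a single coordinator, neither property implies the other in general. In this paper, we determine all implications between conditional decompositions of $K$ and of $\overline K$ for several coordinators, provided that the number of events of each type is unrestricted (three per type suffice). Decompositions of $\overline K$ never help to decompose $K$. Decompositions of $K$ do help to decompose $\overline K$, and we characterize when. The resulting decision problem is PSPACE-complete, even if all assumptions but one are made for both languages.

*Keywords:* Discrete-event system, coordination control, conditional decomposability, nonblockingness, complexity.

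## 1. Introduction

In coordination control, a global specification $K$ is replaced by its projections to the local event sets, each extended by the events of a coordinator. Conditional decomposability of $K$ says that these local specifications compose to $K$. Conditional decomposability of $\overline K$ then says that they are nonconflicting. The first property often comes for free, because $K$ is built as a synchronous product. The second does not.

Komenda et al. (2012a) assume both properties and show by examples that, for one choice of event sets, neither implies the other. Komenda et al. (2012b) give a polynomial test for a given generator, reduce $n$ subsystems to two, and relate decomposability of the closure to nonblockingness. Lin et al. (2019) study when several decompositions of one language imply another decomposition of the same language. The analogous question for relations is classical in database theory, see Beeri (1980), Maier et al. (1981), and Sagiv et al. (1981). To our knowledge, implications that mix a language with its prefix closure have not been studied.

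In this paper, we ask what follows if some decompositions are known for $K$ and some for $\overline K$. We look for laws, that is, implications that hold however many events there are of each type. It turns out that $\overline K$ inherits from $K$ only commutations of events and one shuffle factorization. Nevertheless, this yields laws that neither group of assumptions gives alone. We characterize all laws and show that recognizing them is PSPACE-complete. The same holds for deciding whether the assumptions guarantee nonconflicting local specifications.

Section 2 fixes the notation. Section 3 states the problem and treats conclusions about $K$. Section 4 describes the closures of decomposable languages, Section 5 treats conclusions about $\overline K$, and Section 6 determines the complexity. Open questions are listed in Section 7.

## 2. Preliminaries and definitions

For projections, the synchronous product $\|$, and other standard notions, see Cassandras and Lafortune (2008).

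Let $V$ be a finite nonempty set of *types*. An *event set over $V$* is a finite set $E$ with a map from $E$ onto $V$. A type stands for a group of events that belong to the same subsystems and coordinators. For $F\subseteq V$, the projection $P_F$ erases the events whose types are not in $F$.

A *pattern* $\Delta=(A_1,\dots,A_n\mid C)$, $n\ge1$, consists of pairwise disjoint sets with union $V$, where all $A_i$ are nonempty. Its *components* are the sets $A_i\cup C$, and we write $F\in\Delta$ if $F$ is a component. A language $M$ *satisfies* $\Delta$ if
$$M=\big\|_{F\in\Delta}P_F(M).$$
This is conditional decomposability with coordinator types $C$. The inclusion $\subseteq$ always holds.

Let $\Gamma$ be a set of patterns. Types $x,y$ are *$\Gamma$-independent* if some $\Delta\in\Gamma$ has no component containing both. A *$\Gamma$-swap* exchanges two consecutive events of $\Gamma$-independent types. It does not change the projections to the components of that $\Delta$. Hence, if $M$ satisfies all patterns of $\Gamma$, then $M$ is closed under $\Gamma$-swaps, and so is $\overline M$.

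**Definition 1.** Let $X\subseteq V$, and let $\sim$ be an equivalence on a set $W'\subseteq V$. For a nonempty $U\subseteq W'$ and a pattern $\Delta$, the *graph of $\Delta$ on $U$* joins distinct $x,y\in U$ if $x\sim y$ or if $X\cup\{x,y\}$ is contained in a component of $\Delta$. The set $U$ is *$(\Gamma,X,\sim)$-linked* if this graph is connected for every $\Delta\in\Gamma$. It is *$\Gamma$-connected* if it is $(\Gamma,\emptyset,=)$-linked.

Every class of $\sim$ is linked, and so is the union of two intersecting linked sets. Thus, the maximal linked sets form a partition of $W'$ into unions of classes. This partition is computable in polynomial time: start with $\{W'\}$ and, as long as one of the graphs on a block is disconnected, replace the block by the connected components of that graph. No linked set is ever cut.

## 3. Laws of conditional decomposability

Let $\Sigma$ and $\Theta$ be sets of patterns. A *model* of $(\Sigma,\Theta)$ is a language $K$, over any event set over $V$, such that $K$ satisfies $\Sigma$ and $\overline K$ satisfies $\Theta$. A pattern is *forced on $K$* if every model satisfies it. It is *forced on $\overline K$* if the closure of every model satisfies it.

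**Problem 2.** Given $\Sigma$, $\Theta$, and a pattern $\Delta_0$, decide whether $\Delta_0$ is forced on $K$, and whether it is forced on $\overline K$. $\diamond$

All counterexamples constructed for this problem are nonempty, regular, and use at most three events of each type. The answers are therefore the same for regular languages over any fixed event set with at least three events of each type.

A pattern with one component is always satisfied. By Lemma 15(b), it is thus sufficient to consider
$$\Delta_0=(A,B\mid C).$$
We keep this notation and put $W=A\cup B$.

### 3.1 Mixing two words

A *colored word* $z$ is a word in which every occurrence of an event with type in $W$ has color 1 or 2. Let $\rho$ be a map to $\{1,2\}$ defined at least on the types of these occurrences. The word $z[\rho]$ is obtained by keeping the uncolored events and, for each type $x\in W$, the events of type $x$ and color $\rho(x)$. The colors are then forgotten. For the constant maps we write $z[1]$ and $z[2]$. Let $\rho_0$ be 1 on $A$ and 2 on $B$.

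For every language $M$ and every $w\in P_{A\cup C}(M)\|P_{B\cup C}(M)$, there is a colored word $z$ with
$$z[1]\in M,\qquad z[2]\in M,\qquad z[\rho_0]=w. \tag{1}$$
Indeed, choose $w_1,w_2\in M$ with $P_{A\cup C}(w_1)=P_{A\cup C}(w)$ and $P_{B\cup C}(w_2)=P_{B\cup C}(w)$. Color $w$ according to $\rho_0$. Insert the $B$-events of $w_1$ with color 1 so that $z[1]=w_1$, and the $A$-events of $w_2$ with color 2 so that $z[2]=w_2$.

The next lemma adapts the computation of a dependency basis, cf. Beeri (1980).

**Lemma 3.** Let $M$ satisfy $\Gamma$, and let $z$ be a colored word with $z[1],z[2]\in M$. Let $W'\subseteq W$ contain the types of all colored events of $z$, let $\sim$ be an equivalence on $W'$, and let $X\subseteq V$. Assume that $P_F(z[\rho])\in P_F(M)$ whenever $X\not\subseteq F\subseteq V$ and $\rho$ is constant on the classes of $\sim$. Then $z[\rho]\in M$ for every $\rho$ that is constant on each $(\Gamma,X,\sim)$-linked set.

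*Proof.* The case $W'=\emptyset$ is trivial. Consider the partitions of $W'$ into unions of classes such that $z[\rho]\in M$ for all $\rho$ constant on the blocks. The partition $\{W'\}$ is one of them. Take one with the most blocks. It is sufficient to show that its blocks are linked.

Assume that a block $U$ is not linked. For some $\Delta\in\Gamma$, it splits into nonempty sets $U_1,U_2$ with no edge between them. Both are unions of classes, and no $F\in\Delta$ with $X\subseteq F$ meets both.

Let $\rho$ be constant on $U_1$, on $U_2$, and on each of the other blocks, and let $F\in\Delta$. If $X\subseteq F$, change $\rho$ on a part $U_i$ missed by $F$ so that it becomes constant on $U$. This does not change $P_F(z[\rho])$, which therefore belongs to $P_F(M)$. If $X\not\subseteq F$, the same membership holds by assumption. As $M$ satisfies $\Delta$, we get $z[\rho]\in M$. Hence $U$ can be split, a contradiction. $\square$

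### 3.2 Conclusions about the language

For $K$ itself, the answer is the criterion known for multivalued dependencies, cf. Maier et al. (1981) and Sagiv et al. (1981). The point to note is that $\Theta$ does not appear in it.

**Proposition 4.** The pattern $(A,B\mid C)$ is forced on $K$ if and only if no $\Sigma$-connected subset of $W$ meets both $A$ and $B$.

*Proof.* If there is no such subset, apply Lemma 3 to the word $z$ of (1), with $M=K$, $\Gamma=\Sigma$, $W'=W$, $X=\emptyset$, and equality for $\sim$. It gives $w=z[\rho_0]\in K$.

Conversely, let $U$ be such a subset. Take two events $x^1,x^2$ of each type $x$. Let $K$ consist of the words in which every type of $U$ occurs and the last events of these types all have the same superscript. Then $\overline K=E^*$, which satisfies $\Theta$.

Let $\Delta\in\Sigma$ and $w\in\|_{F\in\Delta}P_F(K)$. Every type of $U$ occurs in $w$, and the last superscripts agree on each set $F\cap U$. By connectedness, they agree on $U$. Thus, $K$ is a model. A word that lists $x^{\rho_0(x)}$ for all $x\in U$ belongs to $P_{A\cup C}(K)\|P_{B\cup C}(K)$, but not to $K$. $\square$

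## 4. Prefix closures of decomposable languages

Let $\Pi=(Q_1,\dots,Q_q\mid\emptyset)$ be the pattern formed by the maximal $\Sigma$-connected subsets of $V$. We show that $\Pi$ and the $\Sigma$-swaps are all that the closure inherits, up to one freely occurring auxiliary event per type. Let $E_\#=\{\#_x\mid x\in V\}$ be a set of new events, where $\#_x$ has type $x$.

**Theorem 5.**

1. If $K$ satisfies $\Sigma$, then $\overline K$ is closed under $\Sigma$-swaps and satisfies $\Pi$.
2. Let $L\subseteq E^*$ be nonempty, prefix-closed, closed under $\Sigma$-swaps, and satisfy $\Pi$. Then there is a language $K$ satisfying $\Sigma$ with $\overline K=L\|E_\#^*$. If $L$ is finite, $K$ can be chosen regular.

*Proof.* (1) Swaps were discussed in Section 2. By Proposition 4 and Lemma 15(b), $K$ satisfies $\Pi$. For languages over disjoint event sets, the closure of the product is the product of the closures. Hence $\overline K$ satisfies $\Pi$.

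(2) The idea is that a word is accepted only if all types of a block name its content by their numbers of auxiliary events. Write $\tilde u$ for the word $u$ with the auxiliary events erased, and $n_x(u)$ for the number of occurrences of $\#_x$ in $u$.

Fix $Q\in\Pi$. Since $L$ satisfies $\Pi$ and contains $\varepsilon$, the language $P_Q(L)$ consists of the words of $L$ with all types in $Q$. It is therefore prefix-closed and closed under $\Sigma$-swaps. Choose a sequence $v_0,v_1,\dots$ of its words in which each of them occurs infinitely often. If $L$ is finite, choose the sequence periodic.

Let $K_Q$ consist of the words $u$ with all types in $Q$ for which there is $v\in P_Q(L)$ such that

- $v_{n_x(u)}=v$ for all $x\in Q$, and
- $\tilde u$ is obtained from $v$ by $\Sigma$-swaps.

Every prefix $u$ of a word of $K_Q$ has $\tilde u\in P_Q(L)$. Conversely, every $u$ with types in $Q$ and $\tilde u\in P_Q(L)$ can be extended by auxiliary events to a word of $K_Q$, with $v=\tilde u$. Thus, $K=\|_{Q\in\Pi}K_Q$ has the required closure. It is regular if $L$ is finite.

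Let $\Delta\in\Sigma$. By Lemma 15(a), it remains to show that $K_Q$ is the product of its projections to the nonempty sets $F\cap Q$, $F\in\Delta$. Let $u$ belong to this product. For each such $F$, choose $u_F\in K_Q$ with $P_F(u_F)=P_F(u)$, and let $v^F$ be the word of $P_Q(L)$ associated with $u_F$. Then $v^F=v_{n_x(u)}$ for all $x\in F\cap Q$. As $Q$ is $\Sigma$-connected, all the words $v_{n_x(u)}$, $x\in Q$, are equal to one word $v$.

If $x,y\in Q$ are not $\Sigma$-independent, possibly with $x=y$, then some $F\in\Delta$ contains both, and
$$P_{\{x,y\}}(\tilde u)=P_{\{x,y\}}(\tilde u_F)=P_{\{x,y\}}(v).$$
By Lemma 16, $\tilde u$ is obtained from $v$ by $\Sigma$-swaps. Hence $u\in K_Q$. $\square$

## 5. Conclusions about the prefix closure

Put $\Theta^+=\Theta\cup\{\Pi\}$. Call two types *dependent* if they are not $(\Sigma\cup\Theta)$-independent. Dependent types $x,y$ lie in a common component of every pattern of $\Theta^+$. For $\Pi$, this is because $\{x,y\}$ is $\Sigma$-connected.

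The connected components $V_s$, $s\in I$, of the dependence relation are called *clusters*. For $S\subseteq I$, let $W_S=W\cap\bigcup_{s\in S}V_s$. A *transversal* of $S$ is a set that consists of exactly one type from each $V_s$, $s\in S$.

Events of different clusters commute in $\overline K$. A word of $\overline K$ can therefore be shortened in each cluster that occurs in it, and the types of the removable last events form a transversal. Only a component that sees the whole transversal can be the first to reject the word. This motivates the following definition.

**Definition 6.** A family of equivalences $\sim_S$ on $W_S$, for $S\subseteq I$, is *closed* if

- **(C1)** $\sim_{S'}$ is contained in $\sim_S$ whenever $S'\subseteq S$, and
- **(C2)** for every nonempty $S$ and every transversal $X$ of $S$, each $(\Theta^+,X,\sim_S)$-linked set lies in one class of $\sim_S$.

The full relations form a closed family. A set linked for one equivalence is linked for every larger one, so an intersection of closed families is closed. Hence there is a least closed family, denoted by $(\approx_S)$.

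**Theorem 7.** The pattern $(A,B\mid C)$ is forced on $\overline K$ if and only if no class of $\approx_I$ meets both $A$ and $B$. If it is not forced, there is a regular counterexample with at most three events of each type.

*Proof.* **Sufficiency.** Let $K$ be a model, and let $L=\overline K$. By Theorem 5, $L$ satisfies $\Theta^+$ and is closed under $(\Sigma\cup\Theta)$-swaps. We prove the following claim by induction on the length of $z$.

*Let $z$ be a colored word with $z[1],z[2]\in L$, and let $S$ be the set of indexes of the clusters that occur in $z$. Then $z[\rho]\in L$ for every $\rho$ constant on the classes of $\approx_S$.*

The case $z=\varepsilon$ is trivial. Otherwise, for $s\in S$, let $x_s$ be the type of the last event of $z$ in the cluster $V_s$, and let $z_s$ be $z$ without this event. Put $X=\{x_s\mid s\in S\}$.

For $i=1,2$, the word $z_s[i]$ is either $z[i]$, or $z[i]$ without its last event in $V_s$. That event can be swapped to the end, so $z_s[i]\in L$ in both cases. By induction and (C1), $z_s[\rho]\in L$ for all $\rho$ constant on the classes of $\approx_S$.

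If $X\not\subseteq F$, choose $s$ with $x_s\notin F$. Then $P_F(z[\rho])=P_F(z_s[\rho])\in P_F(L)$. Thus, Lemma 3 applies with $M=L$, $\Gamma=\Theta^+$, $W'=W_S$, and the equivalence $\approx_S$. Together with (C2), it proves the claim.

If no class of $\approx_I$ meets both $A$ and $B$, then $\rho_0$ is constant on the classes of every $\approx_S$. The claim and (1) show that $L$ satisfies $(A,B\mid C)$.

**Necessity.** Let $a\approx_I b$ with $a\in A$ and $b\in B$. We construct a finite language $L$ to which Theorem 5(2) applies.

*Step 1: one clock for each cluster.* For $s\in I$, choose an infinite periodic sequence $\pi_s(1),\pi_s(2),\dots$ over $V_s$ that contains every type of $V_s$ and in which consecutive types are dependent, possibly equal. For $t\in\mathbb N^I$, define
$$S(t)=\{s\mid t_s>0\},\qquad X(t)=\{\pi_s(t_s)\mid s\in S(t)\},$$
$$W(t)=W\cap\{\pi_s(j)\mid s\in I,\ 1\le j\le t_s\}.$$
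Vectors are compared componentwise, and $\mathbf 1_s$ is the $s$-th unit vector.

We define equivalences $\equiv_t$ on $W(t)$ by induction, starting with the empty relation for $t=0$. For $t\ne0$, let $\equiv_t^-$ be the least equivalence on $W(t)$ that contains $\equiv_{t-\mathbf 1_s}$ for all $s\in S(t)$. The classes of $\equiv_t$ are the maximal $(\Theta^+,X(t),\equiv_t^-)$-linked sets. The relations $\equiv_t$ increase with $t$.

For each $S$, the vectors with $S(t)=S$ form a directed set. Hence there is such a vector $t^S$, with $W(t^S)=W_S$, for which $\equiv_t$ is one and the same relation $\sim_S$ for all $t\ge t^S$ with $S(t)=S$.

The family $(\sim_S)$ satisfies (C1) by monotonicity. Given a transversal $X$ of a nonempty $S$, periodicity provides $t$ with $S(t)=S$, $X(t)=X$, and $t_s>t^S_s$ for all $s\in S$. Both $\equiv_t^-$ and $\equiv_t$ are then equal to $\sim_S$, which gives (C2). The family is thus closed, and so
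$$a\equiv_T b\qquad\text{for } T=t^I. \tag{2}$$

*Step 2: the language.* Take two events $x^1,x^2$ of each type $x\in W$, and one event $x$ of each type $x\in C$. For $t\le T$ and $\rho:W(t)\to\{1,2\}$, let $[t,\rho]$ be the set of words whose projection to each cluster $V_s$ is $\pi_s(1)\cdots\pi_s(t_s)$, with every $x\in W$ replaced by $x^{\rho(x)}$. These sets are pairwise disjoint.

Call $(t,\rho)$ *admissible* if $\rho$ is constant on the classes of $\equiv_t$. Let $L$ be the union of the sets $[t,\rho]$ over all admissible pairs.

Decreasing $t$ and restricting $\rho$ preserves admissibility, so $L$ is prefix-closed. It is finite and contains $\varepsilon$. Two consecutive events of independent types in a word of $L$ belong to different clusters. Hence $L$ is closed under $\Sigma$-swaps.

*Step 3: the form of words in the product.* Let $\Delta\in\Theta^+$ and $J=\|_{F\in\Delta}P_F(L)$. We show that every $w\in J$ belongs to some $[t,\rho]$.

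Each type lies in a component, so all events of one type in $w$ have the same superscript. Fix $s$. Let $u$ be the sequence of types of $P_{V_s}(w)$, and let $\pi=\pi_s(1)\cdots\pi_s(T_s)$. Dependent types $x,y\in V_s$ lie in a common component, so the projection of $u$ to $\{x,y\}$ is a prefix of that of $\pi$.

Assume that $u$ is not a prefix of $\pi$. Write $u=u'xu''$ and $\pi=u'\pi'$, where $u'$ is the longest common prefix. The projection to $\{x\}$ shows that $x$ occurs in $\pi'$, and $x$ is not its first letter. Let $y$ be the letter just before the first $x$ in $\pi'$. Then $x$ and $y$ are distinct and dependent. After $u'$, the projection of $u$ to $\{x,y\}$ continues with $x$, whereas that of $\pi$ continues with $y$. This is a contradiction.

*Step 4: $L$ satisfies $\Delta$.* Assume that $w\in[t,\rho]$ is a shortest word of $J\setminus L$. Then $t\ne0$. For each $F\in\Delta$, choose $w_F\in L$ with $P_F(w_F)=P_F(w)$.

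Let $s\in S(t)$, and let $w'$ be $w$ without its last event in $V_s$. If $\pi_s(t_s)\notin F$, then $P_F(w')=P_F(w_F)$. Otherwise, delete from $w_F$ its last event in $F\cap V_s$ and all later events in $V_s$. The result belongs to $L$ and has the projection $P_F(w')$. Thus $w'\in J$, and $w'\in L$ by minimality. As $s$ was arbitrary, $\rho$ is constant on the classes of $\equiv_t^-$.

Now let $F\in\Delta$ contain $X(t)$, and let $w_F\in[t',\rho']$. For $s\in S(t)$, the words $w$ and $w_F$ have equally many events of type $\pi_s(t_s)$. Hence $t'\ge t$. The map $\rho'$ is therefore constant on every class $U$ of $\equiv_t$. It agrees with $\rho$ on $F\cap W(t)$, so $\rho$ is constant on $F\cap U$.

We have shown that $\rho$ has equal values at the ends of every edge of the graph of $\Delta$ on $U$, taken with respect to $X(t)$ and $\equiv_t^-$. This graph is connected. Hence $(t,\rho)$ is admissible and $w\in L$, a contradiction.

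*Step 5: the model.* By Steps 2 and 4 and Theorem 5(2), there is a regular language $K$ satisfying $\Sigma$ with $\overline K=L\|E_\#^*$. By Step 4 and Lemma 15(a), $\overline K$ satisfies $\Theta$.

Take $w\in[T,\rho_0]$. By (2), $w\notin\overline K$. Changing all superscripts of $w$ to 1 gives a word of $L$ with the same projection to $A\cup C$. Changing them to 2 gives a word of $L$ with the same projection to $B\cup C$. Hence $\overline K$ does not satisfy $(A,B\mid C)$. $\square$

The following law needs assumptions on both languages.

**Example 8.** Let $V=\{a,b,c,d\}$ and, omitting braces within patterns, let
$$\Sigma=\{(b,cd\mid a)\},\qquad \Theta=\{(a,b\mid cd),\ (a,d\mid bc)\},\qquad \Delta_0=(a,bd\mid c).$$
Then $\Pi=(V\mid\emptyset)$, and the clusters are $\{b\}$ and $\{a,c,d\}$.

Consider the family that has the classes $\{a\}$ and $\{b,d\}$ for $S=I$ and is equality otherwise. It is closed. Indeed, for the cluster $\{a,c,d\}$ alone, the second pattern of $\Theta$ disconnects $\{a,d\}$. For $S=I$, every transversal contains $b$, so $a$ is isolated in the graphs of the first pattern of $\Theta$. Thus, $\Delta_0$ is forced on $\overline K$.

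If $\Sigma$ is dropped, there is one cluster, and $\{a,b,d\}$ is linked for $X=\{c\}$. Hence $\Delta_0$ is no longer forced. By the next corollary, it is not forced if $\Theta$ is dropped either. $\triangleleft$

**Corollary 9.** If $\Theta=\emptyset$, then $(A,B\mid C)$ is forced on $\overline K$ if and only if no block of $\Pi$ meets both $A$ and $B$.

*Proof.* The relations of lying in the same block of $\Pi$ form a closed family. Conversely, a block $Q$ is a union of clusters, and $Q\cap W$, if nonempty, is linked for every transversal of these clusters. $\square$

Proposition 4 and Theorem 7 also describe which sets of decompositions a language and its closure can have together.

**Corollary 10.** Every pair $(\Sigma,\Theta)$ has a regular model $K$, over a sufficiently large event set, such that $K$ and $\overline K$ satisfy only the patterns forced on them.

*Proof.* A product of nonempty languages over disjoint event sets over $V$ satisfies a pattern if and only if every factor does. One direction follows from Lemma 15(a). For the other, append fixed words of the other factors to a word that violates the pattern in one factor. Such products commute with the prefix closure. It remains to take the product of $\{\varepsilon\}$ and of one counterexample for each conclusion that is not forced. $\square$

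## 6. Complexity

By Proposition 4, conclusions about $K$ are decidable in polynomial time. For conclusions about $\overline K$, we use the following procedure.

**Algorithm 11** (Computation of $\approx_S$).

1. Compute $\approx_{S\setminus\{s\}}$ for all $s\in S$. Let $\sim$ be the least equivalence on $W_S$ containing these relations.
2. For each transversal $X$ of $S$, replace the classes of $\sim$ by the maximal $(\Theta^+,X,\sim)$-linked sets.
3. Repeat step 2 until $\sim$ does not change, and return $\sim$.

The returned relations form a closed family. By induction on the steps, they are contained in every closed family. Hence the algorithm is correct.

**Theorem 12.** Deciding whether $\Delta_0$ is forced on $\overline K$ is PSPACE-complete. It remains PSPACE-hard under each of the following restrictions:

1. $\Theta\subseteq\Sigma$, and $\Sigma\setminus\Theta$ consists of a single pattern.
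2. $\Theta\subseteq\Sigma$, and all patterns have two components.

*Proof.* The recursion of Algorithm 11 has depth at most $|V|$. Each level stores one set $S$, one equivalence, and its loop variables. Thus, the problem is in PSPACE.

For hardness, let $\Phi$ be a closed quantified Boolean formula with variables $y_1,\dots,y_n$, quantified in this order, whose matrix is a conjunction of nonempty clauses $c_1,\dots,c_m$. Deciding the truth of $\Phi$ is PSPACE-complete, see Stockmeyer and Meyer (1973). We construct an instance in which $\Delta_0$ is forced if and only if $\Phi$ is false.

*Step 1: a system of rules.* The *facts* are a symbol $o$, the literals, the clauses, a symbol $g_\ell$ for each literal $\ell$, and symbols $f_1,\dots,f_{n+1}$. A *rule* has a body and a head, and it may bar one literal. The rules are:

- $o\vdash\ell$, for each literal $\ell$;
- $o,\ell\vdash c_j$, for each literal $\ell$ of $c_j$;
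- $o,c_1,\dots,c_m\vdash f_{n+1}$;
- $o,f_{i+1}\vdash g_\ell$, barring the complement $\neg\ell$, for $\ell\in\{y_i,\neg y_i\}$;
- $o,g_{y_i},g_{\neg y_i}\vdash f_i$, if $y_i$ is universal;
- $o,g_\ell\vdash f_i$, for $\ell\in\{y_i,\neg y_i\}$, if $y_i$ is existential.

For sets $\Lambda$ of literals, let $D(\Lambda)$ be the least sets of facts that contain $o$, increase with $\Lambda$, and have the following property. If the body of a rule lies in $D(\Lambda)$, the rule bars no literal of $\Lambda$, and its head is not a literal outside $\Lambda$, then the head belongs to $D(\Lambda)$.

The literals in $D(\Lambda)$ are those of $\Lambda$, and $f_{n+1}\in D(\Lambda)$ if and only if $\Lambda$ meets every clause. For $\ell\in\{y_i,\neg y_i\}$, we have $g_\ell\in D(\Lambda)$ if and only if $f_{i+1}\in D(\Lambda\setminus\{\neg\ell\})$.

Let $\Lambda$ contain exactly one literal of each of $y_1,\dots,y_{i-1}$ and both literals of the other variables. Downward induction on $i$ shows that $f_i\in D(\Lambda)$ if and only if the formula left by this partial assignment is true. In particular, $\Phi$ is true if and only if $f_1\in D(\Lambda)$ for the set $\Lambda$ of all literals.

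*Step 2: the instance.* The types are a pair $\hat v=\{v',v''\}$ for each fact $v$, a type $\mu_R$ for each rule $R$, a type $e_\ell$ for each literal $\ell$, and a type $h$. Let $W$ be the union of the pairs, and put
$$A=\hat f_1,\qquad B=W\setminus A,\qquad C=V\setminus W.$$
Let $C_R=C\setminus\{e_\ell\}$ if $R$ bars $\ell$, and $C_R=C$ if $R$ bars nothing.

For $x\in N\subsetneq V$, we call the pattern
$$\langle x,N\rangle=(\{x\},V\setminus N\mid N\setminus\{x\})$$
a *view of $x$*. Its components are $N$ and $V\setminus\{x\}$. It makes $x$ independent of the types outside $N$ and creates no other independence. Let $\Theta$ consist of the views

- $\langle x,\hat v\cup C\rangle$, for each fact $v$ and each $x\in\hat v$;
- $\langle\mu_R,\hat\beta\cup\hat v\cup C_R\rangle$, for each rule $R$ with head $v$ and each $\beta$ in its body;
- $\langle h,V\setminus\{x\}\rangle$, for each $x\ne h$.

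Let $V_\ell=\hat\ell\cup\{e_\ell\}$ for each literal $\ell$, and let $V_0$ contain all remaining types except $h$. Let $\Delta^*$ be the pattern whose parts are $V_0$ and the sets $V_\ell$, with coordinator $\{h\}$. Put $\Sigma=\Theta\cup\{\Delta^*\}$.

All coordinators are nonempty, so $\Pi=(V\mid\emptyset)$. All graphs of $\Pi$ are complete, and we can ignore it.

The clusters are $\{h\}$, the sets $V_\ell$, and $V_0$. Indeed, types from different sets of this list are independent. The types within $V_\ell$ are pairwise dependent, and so are the types $\mu_R$. The types of $\hat o$ depend on $\mu_R$ for the rules $R$ of the form $o\vdash\ell$. The types of every other pair $\hat v\subseteq V_0$ depend on $\mu_R$ for the rules $R$ with head $v$.

We index the clusters by $h$, the literals, and $0$. Let $\Lambda(S)$ be the set of literals in $S$.

*Step 3: if $\Phi$ is true, then $\Delta_0$ is not forced.* The types $v'$ and $v''$ are dependent. Applying (C2) to their cluster with $X=\{v'\}$, and then (C1), we get $v'\approx_S v''$ whenever $\hat v\subseteq W_S$.

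We show by induction on the definition of $D$ that $v\in D(\Lambda)$ implies $v'\approx_S o'$ for $S=\{0\}\cup\Lambda$. The case $v=o$ is trivial, and enlarging $\Lambda$ is covered by (C1). Assume that $v$ is added by a rule $R$. Let
$$X=\{\mu_R\}\cup\{e_\ell\mid\ell\in\Lambda\},$$
and let $U\subseteq W_S$ be the union of the pairs of the body and the head. By induction, the pairs of the body lie in one class.

As $R$ bars no literal of $\Lambda$, we have $X\subseteq C_R$. Thus, each view of $\mu_R$ joins a pair of the body with $\hat v$, and its graph on $U$ is connected. Any other pattern of $\Theta$ is a view of some $x\notin X$. Its component $V\setminus\{x\}$ contains $X$ and $U\setminus\{x\}$. If $x\in U$, then $x$ is equivalent to the other type of its pair. Hence $U$ is linked, and (C2) completes the induction.

If $\Phi$ is true, it follows that $f_1'\approx_I o'$, and Theorem 7 applies.

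*Step 4: if $\Phi$ is false, then $\Delta_0$ is forced.* Define a family $(\sim_S)$ as follows. If $0\notin S$, all types of $W_S$ are equivalent. If $0\in S$, the pairs of the facts in $D(\Lambda(S))$ together form one class, and each remaining pair in $W_S$ is a class. Condition (C1) holds because $D$ is increasing and $\Lambda\subseteq D(\Lambda)$.

Condition (C2) is trivial if $0\notin S$. Let $0\in S$, let $X$ be a transversal of $S$, and let $x$ be its type in $V_0$. Assume that a linked set $U$ meets at least two classes. In a view $\langle x,N\rangle$, only the component $N$ contains $x$. The graph of this view on $U$ is connected. Therefore, $X\subseteq N$, and every class that meets $U$ also meets $N$.

If $x\in\hat v$ for a fact $v$, this is impossible, because $N\cap W=\hat v$ lies in one class.

Thus, $x=\mu_R$ for a rule $R$ with some head $v$. For each $\beta$ in the body, the corresponding view has $N\cap W=\hat\beta\cup\hat v$. Hence both pairs lie in $W_S$, their classes are distinct, and these are exactly the classes that meet $U$. Since $o$ belongs to the body, all facts of the body are in $D(\Lambda(S))$, whereas $v$ is not.

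If $R$ bars $\ell$, then $N\cap V_\ell=\emptyset$, so $X\subseteq N$ gives $\ell\notin S$. If $v$ is a literal, then $\hat v\subseteq W_S$ gives $v\in S$. The rule $R$ thus puts $v$ into $D(\Lambda(S))$, a contradiction. Hence the family is closed.

If $\Phi$ is false, then $A=\hat f_1$ is a class of $\sim_I$, and $\Delta_0$ is forced by Theorem 7.

This proves hardness under the first restriction. For the second, replace $\Delta^*$ by the equivalent patterns of Lemma 15(b). $\square$

**Corollary 13.** Given $\Sigma$, $\Theta$, and $\Delta_0\in\Sigma$, it is PSPACE-complete to decide whether the local specifications $P_F(K)$, $F\in\Delta_0$, are synchronously nonconflicting in every model $K$.

*Proof.* If $K$ satisfies $\Delta_0$, then the closure of the product of the local specifications is $\overline K$. The product of their closures is $\|_{F\in\Delta_0}P_F(\overline K)$. Hence they are nonconflicting if and only if $\overline K$ satisfies $\Delta_0$.

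In the reduction above, $C\neq\emptyset$, and the types of $A$ are already independent of those of $B$. Adding $\Delta_0$ to $\Sigma$ thus changes neither $\Pi$ nor the clusters. By Theorem 7, it does not change the answer. $\square$

The difficulty is governed by the assumptions made for $K$ but not for $\overline K$. Let $p$ be the product of the numbers of components of the patterns in $\Sigma\setminus\Theta$, with $p=1$ if there are none.

**Theorem 14.** Whether $\Delta_0$ is forced on $\overline K$ can be decided in time $(|V|+1)^p\,\nu^{O(1)}$, where $\nu$ is the size of the input. Under the exponential time hypothesis, it cannot be decided in time $f(p)\,\nu^{o(p)}$ for any computable function $f$.

*Proof.* If a transversal $X$ lies in no component of some $\Delta\in\Theta$, then the graphs of $\Delta$ join only equivalent types, and (C2) holds for $X$ automatically.

Otherwise, the types of $X$ are pairwise $(\Sigma\setminus\Theta)$-independent, since they lie in different clusters. For each of them, choose a component containing it in each pattern of $\Sigma\setminus\Theta$. Different types receive different tuples of components, so $|X|\le p$.

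Consequently, $\approx_I$ is generated by the relations $\approx_S$ with $|S|\le p$. Compute these by Algorithm 11 in order of size, storing the results. These sets $S$ have at most $(|V|+1)^p$ transversals in total, and step 2 is performed at most $|V|$ times for each $S$. This gives the upper bound.

For the lower bound, consider a graph whose vertices are partitioned into nonempty sets $H_1,\dots,H_p$, $p\ge3$. Under the exponential time hypothesis, the existence of a clique with one vertex in each $H_i$ cannot be decided in time $f(p)\,\nu^{o(p)}$, see Cygan et al. (2015, Chapter 14).

Take as types the vertices, a type $h$, and the types of $W=\{u_1,\dots,u_p\}$. Let $A=\{u_1\}$, $B=W\setminus A$, and $C=V\setminus W$. Let $\Theta$ consist of the views

- $\langle h,V\setminus\{x\}\rangle$, for $x\neq h$;
- $\langle c,V\setminus\{c'\}\rangle$, for nonadjacent vertices $c,c'$ from different sets $H_i$;
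- $\Delta_{ij}=\langle u_i,\{u_i,u_j\}\cup C\rangle$, for $i\ne j$.

Let $\Sigma$ consist of $\Theta$ and the pattern $(H_1\cup\{u_1\},\dots,H_p\cup\{u_p\}\mid\{h\})$. Then $\Pi=(V\mid\emptyset)$, and the clusters are $\{h\}$ and the sets $H_i\cup\{u_i\}$.

If $X$ is a clique as required, then $W$ is linked for $X$. Indeed, each view of the first two kinds has a component containing $X\cup W$, and both components of $\Delta_{ij}$ contain $X\cup\{u_j\}$. Hence $\Delta_0$ is not forced.

If there is no such clique, the equality relations form a closed family. To see this, let $U$ be linked for a transversal $X$, with $|U|\ge2$. If $u_i\in U$ and $u_j\notin U$, then $u_i$ is isolated in the graph of $\Delta_{ij}$. Thus $U=W$. The set $X$ contains no $u_i$, since otherwise a third type of $W$ is isolated in the graph of $\Delta_{ij}$. Hence $X$ contains a vertex of each $H_i$. Two of these vertices are nonadjacent, and the graph of the corresponding view has no edges. This is a contradiction, so $\Delta_0$ is forced. $\square$

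## 7. Conclusion

We have characterized the laws that connect conditional decompositions of a language with those of its prefix closure. The connection goes only from the language to the closure, and a single assumption made for the language alone is enough to make the laws PSPACE-hard to recognize.

Two questions remain open. First, for a fixed event set with fewer than three events of some type, the condition of Theorem 7 is sufficient, but we have not shown that it is necessary. Second, Komenda et al. (2012a) obtain nonblockingness from the observer property, which is not among our assumptions. We do not know whether Problem 2 stays decidable if such assumptions are admitted.

## Auxiliary results

**Lemma 15** (Komenda et al. (2012b), Lemma 2 and Theorem 8).

(a) A language satisfies $\Delta$ if and only if it is of the form $\|_{F\in\Delta}M_F$, where $M_F$ is a language over the events with types in $F$.

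(b) For $n\ge2$, a language satisfies $(A_1,\dots,A_n\mid C)$ if and only if it satisfies $(A_i,\bigcup_{j\ne i}A_j\mid C)$ for all $i$.

The proofs given there apply also to $C=\emptyset$.

**Lemma 16** (Projection lemma, Cori and Perrin (1985)). Consider a reflexive and symmetric relation on an event set. Two words can be transformed into each other by exchanging consecutive unrelated events if and only if they have the same projection to $\{e,e'\}$ for all related events $e,e'$.
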